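# Case-Based Optimization without Repetition

Claude

*Autonomous unpublished manuscript*

A case-based decision maker evaluates an act by a similarity-weighted sum of past outcomes, measured from aspiration levels. Gilboa and Schmeidler showed that she can learn to optimize when one problem is repeated. We show that repetition is unnecessary. Let similarity between problems be fixed, continuous, and positive definite, and let aspirations exceed the best average performance in nearby problems by a slowly vanishing premium. With finitely many acts, bounded variances, and continuous nonnegative expected payoffs, her average loss almost surely tends to zero along every sequence of problems from a compact metric space. The same holds in weakly continuous discounted Markov decision problems. On finite sets of problems, positive definiteness is also necessary. With similarity between acts, optimality extends to an interval (for exponential similarity and Lipschitz losses). It fails on a cube of dimension two or more for every positive definite, strictly decreasing function of Euclidean distance. *Journal of Economic Literature* Classification Numbers: C61, D81, D83.

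## 1. INTRODUCTION

Case-based decision theory (CBDT) describes a person who has no model of her environment and decides by analogy (Gilboa and Schmeidler, 1995). She recalls how each act has fared relative to her aspirations, weights each recollection by its similarity to the present problem, and picks the act with the highest total.

Gilboa and Schmeidler (1996) asked whether such a person can end up choosing optimally. They proved that she does if she faces the same problem forever and adjusts her aspiration level in a way that is both realistic and ambitious. In that setting all past problems are equally relevant, so the similarity function has no role. Yet CBDT was proposed for problems that resemble each other without being the same.

There is an obvious reason to doubt that optimality survives there. Consider a physician who never sees the same patient twice. Her sense of which patients are alike is fixed, and it need not reflect how they respond to treatment. However long she practices, patients who needed one treatment will influence her decisions about patients who need another. It would seem that she must either narrow her analogies over time or remain biased.

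We show that she need do neither. The decision maker in this paper keeps her similarity function forever, does not need to randomize, and never estimates the payoff of an act. What she adjusts is an aspiration level for each problem. The adjustment is realistic, in that it follows the best average performance she has sustained in nearby problems. It is ambitious, in that it adds a premium which fades slowly. It makes no use of which acts were taken, so it cannot tell her what to do. Each case is remembered by the amount by which it exceeded or missed her aspiration at the time.

We obtain three results. The first is that the average loss from suboptimal choice tends to zero with probability 1, provided that similarity is *positive definite*. The problems may be any sequence in a compact metric space, even one selected by an adversary who watches her. Expected payoffs must be continuous and nonnegative, and variances bounded, but payoffs need have no other relation to similarity. If she counts as part of an outcome her discounted aspiration for the problem it leads to, the result also holds in weakly continuous Markov decision problems, with no recurrence assumption. She then learns to give up current payoff for future gain without learning the law of motion. All of this holds for finitely many mutually dissimilar acts. Under two further conditions it holds for a compact set of acts that are themselves related by similarity.

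The second result is a converse. Suppose that distinct acts are dissimilar and that positive definiteness fails on some finite set of problems. Then there are payoffs, a sequence of problems, and a way of breaking ties for which she errs in *every* period. This is so for any aspiration rule that starts positive and stays nonnegative while nothing has been earned. For finitely many problems we thus characterize the similarity functions that permit case-based optimization.

The third result concerns a conjecture of Gilboa and Schmeidler (1996, subsection 4.3), that their theorem extends to a continuum of acts when similarity decreases with distance. Our first result yields such an extension on an interval, for exponential similarity and Lipschitz payoffs. On a cube of dimension two or more, however, the conjecture fails for every positive definite, strictly decreasing function of Euclidean distance, even with smooth payoffs.

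The intuition for the first result is as follows. A dissatisfied decision maker turns to the act that has disappointed her least, and so she spreads disappointment evenly over the acts. Directly, this equalizes only similarity-weighted totals. But a positive definite similarity loses no information when it forms these totals, so disappointment is equalized in every region of problems, however small. Ambition ensures that there is disappointment to be shared in each region that she visits often. Even the best act must then get its share, which requires her aspiration to reach that act's expected payoff. Realism keeps it from going much higher. The best act's share is therefore small, and so are all the others. An inferior act, which disappoints substantially whenever it is used, must be used rarely.

The closest earlier work is Guerdjikova (2008), on similarity between acts. She shows that the optimality result fails in general, and that a sufficiently convex similarity function with a modified aspiration rule approximates optimal behavior to any given precision. Tamatsukuri and Takahashi (2019) prove finite regret for the same choice rule in a repeated problem, given an aspiration level between the two best means. Minami *et al.* (2021) and Ito *et al.* (2025) study variants for changing problems by simulation, again with a given aspiration level. Models in which agents *average* payoffs over fixed similarity classes, such as those of Jehiel and Samet (2007) and Satpathy (2026), exhibit the lasting bias described above.

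Statisticians have designed consistent procedures for changing problems, which estimate the value of each act on shrinking neighborhoods (Yang and Zhu, 2002; Ormoneit and Sen, 2002). Our contribution is to show that the case-based rule is itself consistent, and to identify the property of similarity that makes it so.

Several of our tools are borrowed. The quadratic argument for equalization descends from Blackwell (1956), the kernel perceptron (Aizerman *et al.*, 1964), and kernel herding (Chen *et al.*, 2010). The new difficulty is that pleasant surprises reinforce a choice and work against equalization. Choice frequencies inversely proportional to shortfalls appear in Gilboa and Schmeidler (1996) and, as a randomized algorithm, in Abe and Long (1999). Testing blocks of payoffs against one's own average plus a premium appears in Arieli and Babichenko (2011). Our treatment of future problems uses the temporal differences of Sutton (1988).

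Section 2 recalls the decision rule and defines two properties of similarity. The model and the theorems are in Section 3, and Section 4 discusses their scope. The Appendix contains the proofs.

## 2. BACKGROUND

2.1. *The Decision Rule.* Let $P$ be a set of problems and $A$ a set of acts. Both are compact metric spaces, with metrics denoted by $d$. A *similarity function* is a continuous symmetric function of two arguments, with values in $[0,1]$, that equals 1 on the diagonal. We are given one on $P$, denoted $s$, and one on $A$, denoted $\sigma$.

Suppose that in period $\tau$ act $a_\tau$ was chosen in problem $p_\tau$, and that the outcome exceeded the aspiration level by $e_\tau$, which may be negative. In period $t$ the decision maker evaluates acts by

$$U_t(p,a)=\sum_{\tau<t}s(p,p_\tau)\,\sigma(a,a_\tau)\,e_\tau \tag{1}$$

and chooses a maximizer of $U_t(p_t,\cdot)$. This is the rule of Gilboa and Schmeidler (1997), with similarity in product form. In the *basic model*, $A$ is finite with at least two elements and $\sigma(a,b)=0$ for $a\neq b$, so that each act is judged by its own record.

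2.2. *Two Properties of Similarity.* We call $s$ *positive definite* if

$$\iint s(p,q)\,d\nu(p)\,d\nu(q)>0$$

for every nonzero finite signed Borel measure $\nu$, and likewise for $\sigma$. On a finite set this is positive definiteness of the similarity matrix.

On a compact subset of $\mathbb R^n$, the function $\exp(-\lambda\|p-q\|^\kappa)$ is positive definite for $\lambda>0$ and $0<\kappa\le2$. Indeed, it is a mixture of Gaussian functions (Schoenberg, 1938), each of which has a strictly positive Fourier transform. This family contains the exponential similarity of Shepard (1987). Jäkel *et al.* (2008) discuss positive definiteness in psychological models of similarity.

The *potential* of a probability measure $\rho$ on $A$ is

$$G_\rho(a)=\int\sigma(a,b)\,d\rho(b).$$

We say that $\sigma$ is *balanced by* $\rho$ if $\rho$ has full support and $G_\rho$ is constant. In words, experience can be spread over all acts so that it bears equally on each.

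In the basic model $\sigma$ is positive definite and balanced by the uniform distribution. On $[0,1]$, the function $e^{-\lambda|a-b|}$ is balanced by the measure with mass $1/(2+\lambda)$ at each endpoint and density $\lambda/(2+\lambda)$ in between, as direct integration shows. Such measures are familiar from the theory of maximum diversity (Leinster and Roff, 2021).

## 3. MODEL AND RESULTS

In period $t=1,2,\dots$ the decision maker observes $p_t$, chooses $a_t$, and receives a payoff $x_t$. Let $\mathcal I_t$ be the $\sigma$-algebra of everything that has happened up to and including the choice of $a_t$. We assume that

$$E(x_t\mid\mathcal I_t)=\mu(p_t,a_t)$$

for a continuous function $\mu\ge0$, and that the conditional variances are bounded by a constant. Nonnegativity amounts to her knowing a lower bound on expected payoffs.

An *environment* is such a process together with a discount factor $\beta$, and is of one of two kinds.

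(i) $\beta=0$, and the problems are generated in any way. In particular, $p_{t+1}$ may depend on the entire past.

(ii) $0<\beta<1$, and given $\mathcal I_t$ the problem $p_{t+1}$ has distribution $Q(\cdot\mid p_t,a_t)$, where $Q$ is weakly continuous.

Let $v\geq 0$ be the unique continuous solution of Bellman's equation, and let $\Delta(p,a)$ be the *loss* from choosing $a$ in $p$:

$$\Delta(p,a)=v(p)-\mu(p,a)-\beta\int v(q)\,Q(dq\mid p,a),\qquad \min_{a}\Delta(p,a)=0.$$

When $\beta=0$ the integral is omitted and $v(p)=\max_a\mu(p,a)$. The decision maker *optimizes* in an environment if, however she breaks ties,

$$\lim_{T\to\infty}\frac1T\sum_{t\le T}\Delta(p_t,a_t)=0\quad\text{with probability 1.}$$

With one problem and finitely many acts, this says that expected-utility maximizers have limit frequency 1, which is the conclusion of Gilboa and Schmeidler (1996).

We next define the aspiration rule. For $j\ge0$, *stage* $j$ consists of the periods $2^j\le t<2^{j+1}$. Let $\Pi_j$ be a partition of $P$ into at most $2^{j/4}$ nonempty Borel sets, called *classes*, whose maximal diameter tends to zero as $j\to\infty$. Such partitions exist by compactness. Let $k_j=\lceil2^{2j/3}\rceil$. The *premium* in stage $j$ is $h_j=1/m_j$, where $m_j$ is a positive integer.

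Write $H_t(p)$ for the aspiration level that is held in period $t$ for problem $p$. The *outcome* of period $t$, and its excess over aspiration, are

$$r_t=x_t+\beta H_t(p_{t+1}),\qquad e_t=r_t-H_t(p_t).$$

During stage $j$, list the visits to each class $C\in\Pi_j$ chronologically from period 1, and cut the list into consecutive *runs* of $k_j$ visits. The *record* $Y_t(C)$ is the maximum of zero and the average outcomes of the runs in $C$ completed before period $t$. The rule is

$$H_t(p)=h_j+\max_{C\in\Pi_j}\big[Y_t(C)-m_j\,d(p,C)\big]. \tag{2}$$

Thus she hopes to do a little better than her best sustained performance, with a deduction for records that were set far away.

THEOREM 1. *Let $s$ and $\sigma$ be positive definite, let $\sigma$ be balanced by $\rho$, and let $(\Pi_j)$ be as above. There is a sequence $\bar m_j\to\infty$, depending only on these data, with the following property. If $m_j\to\infty$ and $m_j\le\bar m_j$ for all large $j$, then a decision maker who follows* (1) *and* (2) *optimizes in every environment in which*

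$$\int_A\frac{d\rho(a)}{\Delta(p,a)}=\infty\quad\text{for all }p\in P. \tag{3}$$

Here $1/0=\infty$, so (3) always holds when $A$ is finite. In the basic model, therefore, positive definiteness of $s$ gives optimization in *every* environment. Condition (3) also holds if $A=[0,1]$, $\sigma(a,b)=e^{-\lambda|a-b|}$, and each $\Delta(p,\cdot)$ is Lipschitz.

The two negative results concern $\beta=0$ and apply to a wide class of rules. Call an aspiration rule *hopeful* if, along every history in which all payoffs are zero, the levels $H_t(p_t)$ are nonnegative and bounded, and the first is positive. Rule (2) is hopeful.

THEOREM 2. *In the basic model, suppose that the matrix of $s$ on some finite subset of $P$ is not positive definite. For every hopeful rule there are an environment with $\beta=0$ and deterministic payoffs in $[0,1]$, and a way of breaking ties, such that $\Delta(p_t,a_t)=1$ for all $t$. If the matrix has a negative eigenvalue, ties may be broken arbitrarily after the first period.*

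COROLLARY. *In the basic model with $P$ finite, some hopeful rule optimizes in all environments with $\beta=0$ if and only if $s$ is positive definite.*

For example, let there be three problems, with $s(1,2)=s(2,3)=0.8$ and $s(1,3)<1$. Optimization can be guaranteed exactly when $s(1,3)>0.28$. Similarity must thus be sufficiently transitive.

The two theorems also settle the family $s(p,q)=\exp(-\lambda\|p-q\|^\kappa)$ on $P=[0,1]^n$: optimization can be guaranteed exactly when $\kappa\le2$. For $\kappa>2$, give weights $1,-2,1$ to three collinear points at a small spacing $u$. The quadratic form is then $\lambda(8-2^{\kappa+1})u^\kappa+o(u^\kappa)<0$.

THEOREM 3. *Let $A=[0,1]^n$ with $n\ge2$. Let $\sigma$ be positive definite and a strictly decreasing function of Euclidean distance. Then no probability measure on $A$ has a constant potential. Moreover, for every hopeful rule and every deterministic way of breaking ties, there is an environment with $\beta=0$, one repeated problem, payoffs in $\{0,1\}$, and smooth $\mu$, in which the average loss converges to a positive number with positive probability.*

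## 4. DISCUSSION

4.1. In (1) each case keeps the aspiration level against which it was first judged. Gilboa and Schmeidler (1996, subsection 4.5) mention this convention, but they favor re-evaluating all cases against the current level. When problems differ, a single level for all cases cannot guarantee optimization, however it is chosen.

To see this, take the basic model with three acts and three problems $p,p',p''$, where $s(p,p')$ and $s(p,p'')$ are positive. Draw problems independently, with probabilities $\pi,\pi',\pi''$ such that $s(p,p')\pi'=\pi/2$ and $s(p,p'')\pi''=3\pi/2$. Act 1 pays 1 in $p$, act 2 pays 2 in $p'$, and act 3 pays 2 in $p''$. All other payoffs are zero.

If every case is measured from a level $H$, then $U_t(p,a)/(\pi t)$ has the form $X_a-HK_a$. If the average loss vanished, the pairs $(X_a,K_a)$ would converge to $(1,1)$, $(1,1/2)$, and $(3,3/2)$. Choosing act 1 in $p$ would then require both $H\le o(1)$ and $H\ge4-o(1)$. So act 1 would eventually never be chosen in $p$, a contradiction.

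4.2. The classes in (2) become finer over time, so the decision maker does learn finer distinctions about how much can be achieved. But her aspirations are computed from past problems and payoffs alone. Everything she knows about *which act* achieves it passes through the fixed functions $s$ and $\sigma$.

4.3. Theorem 3 also applies to the original rule of Gilboa and Schmeidler with a positive initial aspiration level. While all payoffs are zero that level stays positive, so the choices are those made under (1) with $H_t\equiv1$.

The choice of metric matters. On $[0,1]^2$ the city-block similarity $\exp(-\lambda|a_1-b_1|-\lambda|a_2-b_2|)$ is positive definite, and it is balanced by the product of two copies of the measure in subsection 2.2. Let $\beta=0$ and let each $\mu(p,\cdot)$ be twice continuously differentiable. Then (3) holds. At a maximizer on the boundary the integral diverges along an edge, and at an interior maximizer $a^*$ it diverges because $\Delta(p,a)=O(\|a-a^*\|^2)$. A seller who sets two prices can therefore learn the best pair if she compares price lists in this way. She may never learn it if she uses Euclidean distance instead.

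For the exponential function on Euclidean disks and three-dimensional balls, the related measures of maximum diversity are studied by Dajani (2026).

4.4. The bound $\bar m_j$ can be made explicit in examples. Take the basic model with $P=[0,1]^n$, exponential $s$, and cubic grids of about $2^{j/4}$ classes. The Hilbert space associated with $s$ is a Sobolev space, so with smooth partitions of unity the constants $\Lambda_m$ and $B_m$ of the Appendix grow polynomially in $m$. The diameters of the classes and the numbers $\varepsilon_j$ decay geometrically. Hence $m_j=\lceil\sqrt{j+1}\,\rceil$ will do, which gives a premium of order $1/\sqrt{\log t}$. We make no claim that learning is fast.

4.5. Some limitations remain. When $\beta>0$, optimality is measured at the problems actually reached, so early irreversible mistakes are not undone. On infinite $P$, Theorems 1 and 2 leave open the similarity functions that are positive definite on every finite subset but not for all signed measures. We also leave open whether the full support of $\rho$, or condition (3), can be dispensed with under some other aspiration rule.

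## APPENDIX: PROOFS

1. *Proof of Theorem* 1. We represent memory by a vector $W_t$ that measures how unevenly disappointment is spread over the acts. Claims 2 and 3 express realism and ambition. Claim 4 deduces that $W_t$ grows sublinearly, at a rate that does not depend on the environment. Claim 5 shows that every small set of acts then receives a share of the disappointment in every small set of problems. Claim 6 concludes that aspirations catch up with $v$, and the theorem follows.

By the Moore–Aronszajn theorem there are maps $\varphi$ and $\psi$ into the unit spheres of Hilbert spaces such that $s(p,q)=\langle\varphi(p),\varphi(q)\rangle$ and $\sigma(a,b)=\langle\psi(a),\psi(b)\rangle$. They are continuous because $s$ and $\sigma$ are. Let $c$ be the constant value of $G_\rho$, and put

$$\Phi(p,a)=\varphi(p)\otimes\Big(\psi(a)-\int\psi\,d\rho\Big).$$

Then $\|\Phi\|\le1$, and

$$\langle\Phi(p,a),\Phi(q,b)\rangle=s(p,q)\big(\sigma(a,b)-c\big),\qquad\int\Phi(p,a)\,d\rho(a)=0. \tag{4}$$

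CLAIM 1. *Let $f$ be continuous on $P\times A$, with $\int f(p,a)\,d\rho(a)=0$ for all $p$. Then $f$ is a uniform limit of functions of the form $\langle z,\Phi(\cdot,\cdot)\rangle$.*

*Proof.* A signed measure that annihilates every $s(\cdot,q)$ is zero, by positive definiteness. By the Hahn–Banach and Riesz theorems these functions span a dense subspace of $C(P)$. The same holds for $\sigma$. By the Stone–Weierstrass theorem, the products $s(\cdot,q)\sigma(\cdot,b)$ then span a dense subspace of $C(P\times A)$. Subtracting the $\rho$-mean over acts is a bounded operator on this space. It fixes $f$, and it maps each such product to $\langle\Phi(q,b),\Phi(\cdot,\cdot)\rangle$.

We now choose $\bar m_j$. Let $\theta_j$ be the supremum of $\|\varphi(p)-\varphi(q)\|$ over pairs in a common class of $\Pi_j$, and let

$$\varepsilon_j=\sum_{i=0}^j2^{i-j}\big(\theta_i+2^{-i/24}\big).$$

Both sequences tend to zero.

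For each $m$, fix finite partitions of unity $\mathcal F_m$ on $P$ and $\mathcal X_m$ on $A$. They are to consist of nonzero, nonnegative continuous functions whose supports have diameter at most $1/m^2$. For $\chi\in\mathcal X_m$ write $\rho(\chi)=\int\chi\,d\rho$, which is positive because $\rho$ has full support. Put

$$\Lambda_m=\max\Big\{m,\ \#\mathcal F_m,\ \max_{\chi\in\mathcal X_m}1/\rho(\chi)\Big\},\qquad\gamma_m=\Lambda_m^{-m}.$$

By Claim 1 there is $B_m\ge1$ such that each function $f(p)(\chi(a)-\rho(\chi))$, with $f\in\mathcal F_m$ and $\chi\in\mathcal X_m$, is uniformly within $\gamma_m$ of some $\langle z,\Phi\rangle$ with $\|z\|\le B_m$.

Call $m$ *admissible at* $j$ if $m\le j$, if $B_m\varepsilon_j\le\gamma_m$, and if each $f\in\mathcal F_m$ varies by at most $\gamma_m$ on each class of $\Pi_j$. Every $m$ is admissible at all large $j$. Let $\bar m_j$ be the largest $m$ such that $1,\dots,m$ are all admissible at $j$, or 1 if there is none. Then $\bar m_j\to\infty$, and under the hypothesis of the theorem $m_j$ is admissible at $j$ for all large $j$.

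Within stage $j$ we write $N=2^j$, $M=\#\Pi_j$, $k=k_j$, $m=m_j$, $h=1/m$, $\Lambda=\Lambda_m$, and $\gamma=\gamma_m$. All estimates are for sufficiently large $j$. The letter $K$ denotes a finite constant that may change from line to line. It may depend on the environment and the realized path, but not on $j$, $t$, $f$, or $\chi$. Since $kM\le2N^{11/12}$ and $m\le j$,

$$kMm+\sqrt{kMN}+N^{3/5}+N/k\le KN^{23/24},\qquad N^{23/24}\le\varepsilon_jN\le\gamma N. \tag{5}$$

By (2), $H_t$ is positive and $m$-Lipschitz, and it is nondecreasing in $t$ within the stage. Also, $H_t(p)\ge Y_t(C)+h$ for $p\in C$.

Next we discard a null set. Let

$$\xi_t=x_t+\beta v(p_{t+1})-v(p_t)+\Delta(p_t,a_t).$$

These are martingale differences with bounded conditional variances, and so are $|\xi_t|-E(|\xi_t|\mid\mathcal I_t)$. Let $\zeta_t$ be either sequence, and let $(u_i)$ be finitely many nonnegative Borel functions on $P\times A$ that sum to 1. Apply the Kolmogorov–Doob maximal inequality to each $i$ and add the results. Since $\sum_iu_i^2\le1$, this gives

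$$\Pr\Big(\max_i\max_{t\le2N}\Big|\sum_{\tau<t}\zeta_\tau u_i(p_\tau,a_\tau)\Big|>N^{3/5}\Big)=O(N^{-1/5}),$$

uniformly over such families. We use this for the indicators of the classes, and for the products $f\chi$ with $f\in\mathcal F_m$ and $\chi\in\mathcal X_m$. By the Borel–Cantelli lemma, almost surely, for all large $j$,

$$\Big|\sum_{\tau\in R}\xi_\tau\Big|\le2N^{3/5},\qquad\sum_{\tau\in R}|\xi_\tau|\le Kk,\qquad\Big|\sum_{N\le\tau<t}\xi_\tau f(p_\tau)\chi(a_\tau)\Big|\le2N^{3/5}. \tag{6}$$

Here $t\le2N$, and $R$ is any set of at most $k$ consecutive visits to a class before period $2N$. Fix a path on which (6) holds.

CLAIM 2. *Let $b_t=\max_p\,(H_t(p)-v(p))^+$. Then $b_t\to0$.*

*Proof.* Since $\Delta\ge0$, we have $r_\tau\le v(p_\tau)+\xi_\tau+\beta b_\tau$. By (6) and $N^{3/5}=o(k)$, the average outcome of a complete run $R$ in class $C$ is at most

$$\sup_Cv+\frac\beta k\sum_{\tau\in R}b_\tau+o(1).$$

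The function $v$ is bounded and uniformly continuous, the classes shrink, and $m\to\infty$. Hence $\sup_Cv-m\,d(p,C)\le v(p)+o(1)$, uniformly in $p$ and $C$. A record of zero is covered by $v\ge0$. It follows that

$$b_t\le o(1)+\beta\max_R\frac1k\sum_{\tau\in R}b_\tau,$$

where $R$ ranges over the runs completed before $t$ and an empty maximum is zero.

In particular $b_t\le1+\beta\max_{\tau<t}b_\tau$ for large $t$, so $(b_t)$ is bounded. Since $k\to\infty$, any fixed number of early periods has a vanishing effect on the averages. Thus $\limsup b_t\le\beta\limsup b_t$, which proves the claim.

Aspirations and records are therefore bounded. With $D_t=v-H_t$, we have the identity

$$e_t=\xi_t-\Delta(p_t,a_t)+D_t(p_t)-\beta D_t(p_{t+1}). \tag{7}$$

Given $t\in[N,2N]$, a *piece* is a nonempty intersection of a run, complete or not, with $[N,t)$. In each class at most two pieces have fewer than $k$ elements. So there are at most $N/k+2M\le KN/k$ pieces. By (6) and (7),

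$$\sum_{\tau\in R}|e_\tau|\le Kk\ \text{ for every piece }R,\qquad\sum_{N\le\tau<2N}|e_\tau|\le KN. \tag{8}$$

CLAIM 3. *Let $t\in[N,2N]$, and let $g_\tau\in[0,\bar g]$ for $N\le\tau<t$. Write $\operatorname{osc}_Rg=\max_Rg-\min_Rg$. Then*

$$\sum_{N\le\tau<t}(e_\tau+h/2)\,g_\tau\le Kk\Big(\bar gMm+\sum_R\operatorname{osc}_Rg\Big),$$

*where $R$ ranges over the pieces and $K$ does not depend on $g$ or $\bar g$.*

*Proof.* Let $S_R=\sum_{\tau\in R}(e_\tau+h/2)$. By (8), $S_R\le Kk$, and the piece $R$ contributes at most $S_R\min_Rg+Kk\operatorname{osc}_Rg$. It suffices to show that each class $C$ has at most $Km$ pieces with $S_R>0$.

All but two of its pieces are complete runs inside the stage. During such a run, $H_\tau(p_\tau)$ exceeds the standing record of $C$ by at least $h$. If $S_R>0$, the average outcome of the run therefore beats that record by more than $h/2$. Records are nonnegative and bounded, so this happens at most $K/h=Km$ times.

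Define $W_t=\sum_{\tau<t}e_\tau\Phi(p_\tau,a_\tau)$ and $w_j=\max_{N\le t\le2N}\|W_t\|$.

CLAIM 4. $w_j\le K\varepsilon_jN$.

*Proof.* By (4), $\langle W_\tau,\Phi(p,a)\rangle$ differs from $U_\tau(p,a)$ by a term that does not depend on $a$, and its $\rho$-mean over $a$ is zero. Since $a_\tau$ maximizes $U_\tau(p_\tau,\cdot)$,

$$g_\tau:=\langle W_\tau,\Phi(p_\tau,a_\tau)\rangle=\max_a\langle W_\tau,\Phi(p_\tau,a)\rangle\in[0,w_j].$$

If $\tau$ and $\tau'$ lie in the same piece, the expression as a maximum gives

$$|g_\tau-g_{\tau'}|\le\theta_jw_j+\|W_\tau-W_{\tau'}\|.$$

The last term is at most the sum of $|e_u|$ over the time interval spanned by the piece. Pieces of one class span disjoint intervals. Hence, by (8),

$$\sum_R\operatorname{osc}_Rg\le K\theta_jw_jN/k+KMN.$$

Now sum the inequalities $\|W_{\tau+1}\|^2\le\|W_\tau\|^2+2e_\tau g_\tau+e_\tau^2$ over $N\le\tau<t$. Since $g_\tau\ge0$, Claim 3 bounds the sum of the middle terms. By (8), $\sum e_\tau^2\le KkN$. As $\|W_N\|\le w_{j-1}$, we obtain

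$$w_j^2\le w_{j-1}^2+Kw_j(kMm+\theta_jN)+KkMN.$$

Solving this quadratic inequality and using (5),

$$w_j\le w_{j-1}+K2^j\big(\theta_j+2^{-j/24}\big).$$

Summing over stages proves the claim.

CLAIM 5. *For all $f\in\mathcal F_m$, $\chi\in\mathcal X_m$, and $t\in[N,2N]$,*

$$\sum_{N\le\tau<t}e_\tau f(p_\tau)\chi(a_\tau)\le-\frac1{2\Lambda^2}\sum_{N\le\tau<t}f(p_\tau)+K\gamma N.$$

*Proof.* All sums are over $N\le\tau<t$. By the choice of $B_m$, (8), Claim 4, and admissibility,

$$\Big|\sum e_\tau f(p_\tau)\big(\chi(a_\tau)-\rho(\chi)\big)\Big|\le B_m\|W_t-W_N\|+\gamma\sum|e_\tau|\le K\gamma N.$$

Apply Claim 3 to $g_\tau=f(p_\tau)$, whose oscillation on each piece is at most $\gamma$. With (5) this gives

$$\sum e_\tau f(p_\tau)\le-\frac h2\sum f(p_\tau)+K\gamma N.$$

Multiply the second inequality by $\rho(\chi)\le 1$, combine it with the first, and use $h\rho(\chi)\ge\Lambda^{-2}$.

For $\delta>0$, let $n_j(\delta)$ be the number of periods $t$ in stage $j$ with $D_t(p_t)>\delta$. Let $n_j'(\delta)$ be the number with $D_t(p_{t+1})>\delta$. The function $H_t$ changes only when a run or a stage ends, so

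$$n'_j(\delta)\le n_j(\delta)+2N/k+1. \tag{9}$$

CLAIM 6. *For every $\delta>0$, $n_j(\delta)=o(N)$.*

*Proof.* Call $\delta>0$ *good* if there are constants $K$ and $\ell\ge0$ such that $n_j(\delta)\le K\Lambda^\ell\gamma N$ for all large $j$. Since $\Lambda^\ell\gamma=\Lambda^{\ell-m}\to0$, it is enough to show that every $\delta$ is good. Any $\delta>\max v$ is good, because $H_t\ge0$. As $\beta<1$, it remains to prove that if $\delta'$ is good and $\delta>\beta\delta'$, then $\delta$ is good. Let $\ell$ be the exponent for $\delta'$.

Fix $f\in\mathcal F_m$, and suppose that the stage contains a period $u$ with $f(p_u)>0$ and $D_u(p_u)>\delta$. Take the last such $u$. Choose $a^*$ with $\Delta(p_u,a^*)=0$, and choose $\chi\in\mathcal X_m$ with $\chi(a^*)>0$.

Consider $\tau\in[N,u]$ with $f(p_\tau)\chi(a_\tau)>0$. Both $d(p_\tau,p_u)$ and $d(a_\tau,a^*)$ are at most $1/m^2$. Monotonicity and the Lipschitz property give

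$$H_\tau(p_\tau)\le H_u(p_\tau)\le H_u(p_u)+1/m.$$

By uniform continuity of $v$ and $\Delta$,

$$D_\tau(p_\tau)-\Delta(p_\tau,a_\tau)\ge\delta-o(1)\ge\beta\delta'.$$

Hence (7) gives $e_\tau\ge\xi_\tau$ if $D_\tau(p_{\tau+1})\le\delta'$, and $e_\tau\ge\xi_\tau-\max v$ otherwise. By (6), (9), and (5),

$$\sum_{N\le\tau\le u}e_\tau f(p_\tau)\chi(a_\tau)\ge-2N^{3/5}-n_j'(\delta')\max v\ge-K\Lambda^\ell\gamma N.$$

Comparing this with Claim 5 at $t=u+1$, we find

$$\sum_{N\le\tau\le u}f(p_\tau)\le K\Lambda^{\ell+2}\gamma N.$$

By the choice of $u$, the same bound holds for the sum of $f(p_t)$ over all periods of the stage with $D_t(p_t)>\delta$. If no such $u$ exists, that sum is zero. The members of $\mathcal F_m$ sum to 1 and number at most $\Lambda$. Thus $n_j(\delta)\le K\Lambda^{\ell+3}\gamma N$, and $\delta$ is good.

We can now finish. Claims 2 and 6, together with (9), show that the time averages of $|D_t(p_t)|$ and $|D_t(p_{t+1})|$ tend to zero. By (7),

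$$\frac1T\sum_{t\le T}\big|e_t-\xi_t+\Delta(p_t,a_t)\big|\to0. \tag{10}$$

For rational $\eta>0$ define

$$Z_\eta(p)=\int\frac{d\rho(a)}{\eta+\Delta(p,a)},\qquad f_\eta(p,a)=1-\frac1{Z_\eta(p)\,\big(\eta+\Delta(p,a)\big)}.$$

Claim 1 applies to $f_\eta$. Moreover, $\|W_T\|=o(T)$ by Claim 4, and $\sum_{t\le T}|e_t|=O(T)$ by (8). So the time average of $e_tf_\eta(p_t,a_t)$ tends to zero. By the strong law for martingales, so does that of $\xi_tf_\eta(p_t,a_t)$, for all rational $\eta$, outside one further null set. By (10), the time average of $\Delta(p_t,a_t)f_\eta(p_t,a_t)$ tends to zero as well. Since $\Delta-\Delta f_\eta\le1/Z_\eta$,

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Delta(p_t,a_t)\le\max_p\frac1{Z_\eta(p)}.$$

By (3) and monotone convergence, the continuous functions $1/Z_\eta$ decrease pointwise to zero as $\eta\downarrow0$. By Dini's theorem the convergence is uniform. ∎

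2. *Proof of Theorem* 2. We use an eigenvector to assign a correct act to each problem, and we show that a history of errors always leaves some problem on which she can err again.

Let $z$ be an eigenvector of the matrix with eigenvalue $\lambda\le0$, and let $P_0$ be the set of problems with $z_p\ne0$. On $P_0$, let act 1 pay 1 where $z_p>0$, let act 2 pay 1 where $z_p<0$, and let all other payoffs be zero. Extend these payoffs continuously to $P$, with values in $[0,1]$.

Suppose that before period $t$ all problems were in $P_0$ and all payoffs were zero. Then act 1 was used only where $z_p<0$, and act 2 only where $z_p>0$. Let $J$ be the set of those earlier periods in which one of these two acts was used. Since $e_\tau=-H_\tau(p_\tau)$,

$$U_t(p,1)-U_t(p,2)=\sum_{\tau\in J}s(p,p_\tau)\,H_\tau(p_\tau)\operatorname{sign}(z_{p_\tau}).$$

Multiplying by $z_p$ and summing,

$$\sum_{p\in P_0}z_p\big[U_t(p,1)-U_t(p,2)\big]=\lambda\sum_{\tau\in J}H_\tau(p_\tau)\,|z_{p_\tau}|\le0.$$

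Some term on the left is therefore nonpositive. Present the corresponding problem in period $t$. There the act that pays 1 is not the unique maximizer, so some maximizer pays zero. Let her choose it. The first assertion follows by induction.

If $\lambda<0$, let her take the wrong one of acts 1 and 2 in the first period, when all acts are tied. Since $H_1(p_1)>0$, the last inequality is strict in every later period. There is then always a problem in which the correct act is not a maximizer at all. ∎

3. *Proof of Theorem* 3. We first show that a potential cannot be flat up to the faces of the cube. We then show that a decision maker who earns nothing eventually abandons some open set of acts, and we place the good acts there.

CLAIM 1. *No probability measure on $A$ has a constant potential.*

*Proof.* By continuity and strict monotonicity, we can write

$$\sigma(a,b)=c_0+\nu\{u:u>\|a-b\|\},$$

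where $c_0$ is a constant and $\nu$ is a finite measure on $(0,\sqrt n\,]$ that gives positive mass to every open subinterval. Suppose that $G_\rho$ is constant.

Write points of $A$ as $(y,z)$, with $y\in I=[0,1]^{n-1}$ and $z\in[0,1]$. For $b=(y',z)$ and $u\in(0,\sqrt n\,]$, let $F_{b,u}(\epsilon)$ be the $(n-1)$-dimensional volume of the set of $y\in I$ with $\|y-y'\|<R(\epsilon)$, where

$$R(\epsilon)=\sqrt{\big(u^2-(z-\epsilon)^2\big)^+}.$$

By Fubini's theorem, $\int_IG_\rho(y,\epsilon)\,dy=c_0+\iint F_{b,u}(\epsilon)\,d\nu(u)\,d\rho(b)$. Hence, for $0<\epsilon\le1$,

$$\iint\frac{F_{b,u}(\epsilon)-F_{b,u}(0)}\epsilon\,d\nu(u)\,d\rho(b)=0. \tag{11}$$

Because $n\ge2$, the volume in question is a nondecreasing Lipschitz function of the radius, uniformly in $y'$. If $z\ge\epsilon$, then $R(\epsilon)\ge R(0)$. If $z<\epsilon$, then $R(\epsilon)\ge u-\epsilon\ge R(0)-\epsilon$. The integrand in (11) is thus bounded below by a constant, and Fatou's lemma applies as $\epsilon\downarrow0$.

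If $z=0$, then $R(\epsilon)-R(0)=O(\epsilon^2)$ and the integrand tends to zero. If $z>0$, its lower limit is nonnegative. If moreover $z<u<\sqrt{z^2+1/4}$, its lower limit is strictly positive. Indeed, in that case $0<R(0)<1/2$ and $R'(0)=z/R(0)>0$, while at least one orthant of the ball of radius $1/2$ about $y'$ lies in $I$.

This interval of values of $u$ has positive $\nu$-measure. So (11) and Fatou's lemma force $\rho\{z>0\}=0$. The same argument at the opposite face gives $\rho\{z<1\}=0$, a contradiction.

Now consider the history in which one problem is repeated and all payoffs are zero. Write $H_t$ for the aspiration level in period $t$. For $t\ge2$ let $S_t=\sum_{\tau<t}H_\tau>0$, and let $\rho_t$ give mass $H_\tau/S_t$ to $a_\tau$ for each $\tau<t$. Then $U_t=-S_tG_{\rho_t}$, so $a_t$ minimizes $G_{\rho_t}$.

CLAIM 2. *The functions $G_{\rho_t}$ converge uniformly to $G_\rho$ for some probability measure $\rho$.*

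*Proof.* If $S_t$ is bounded, then $\rho_t$ converges in total variation and the claim follows. Suppose that $S_t\to\infty$, and let $\psi$ be as in the proof of Theorem 1. By weak compactness, some probability measure $\rho$ minimizes $\|\int\psi\,d\rho\|$. Put $\bar\psi=\int\psi\,d\rho$. The first-order condition is $\langle\bar\psi,\psi(a)-\bar\psi\rangle\ge0$ for all $a$.

Let $V_t=\sum_{\tau<t}H_\tau(\psi(a_\tau)-\bar\psi)$. Then

$$\langle V_t,\psi(a_t)-\bar\psi\rangle=S_t\Big[G_{\rho_t}(a_t)-\int G_{\rho_t}\,d\rho\Big]-S_t\langle\bar\psi,\psi(a_t)-\bar\psi\rangle\le0.$$

Therefore $\|V_{t+1}\|^2\le\|V_t\|^2+4H_t^2$. Since the $H_t$ are bounded, $\|V_t\|^2=O(S_t)$. Finally, $\max_a|G_{\rho_t}(a)-G_\rho(a)|\le\|V_t\|/S_t\to0$.

By Claim 1, $G_\rho$ is not constant. There is thus an open ball $O\subset A$ on which it stays bounded away from its minimum. By Claim 2, acts in $O$ are chosen only a finite number $L$ of times along the zero history.

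Let $\mu$ be a smooth function on $A$, with values in $[0,1/2]$, that vanishes outside $O$ but not identically. Let each choice of $a$ pay 1 with probability $\mu(a)$, and zero otherwise. The zero history then has probability at least $2^{-L}$. Along it, the loss equals $\max\mu>0$ in all but finitely many periods. ∎
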